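# The Price of Protecting Consecutive Time Slots in Differentially Private Unknown Worker Recruitment

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsensing platform that learns the qualities of $N$ workers under a budget $B$ leaks information through its recruitments. Existing bandit policies are designed to protect one time slot. We ask how far this protection can be extended, and require the whole recruitment sequence to be purely $\delta$-differentially private ($\delta\le1$) for every window of $w$ consecutive slots. Qualities are independent and lie in $[0,1]$, costs are within a constant ratio, and no slot is left idle. We prove that the minimax regret is, up to logarithmic factors,
$$\min\Big\{B,\ \sqrt{NB}+N^{1/3}H^{2/3}+\sqrt{NH/\delta}+w/\delta\Big\},\qquad H=\min\{B,Nw/\delta\}.$$
Thus the term $Nw/\delta$ given by group privacy can be improved polynomially, but every policy pays the regret of an $\epsilon$-First policy until the budget reaches $Nw/\delta$. The matching algorithm uses a new private mean estimator and takes time exponential in $\min\{N,w\}$. If only one worker's qualities in the window are protected, the rate is $\min\{B,\sqrt{NB}+(N+w)/\delta\}$ up to logarithmic factors, and it is attained in polynomial time.

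**Index Terms**—Differential privacy, minimax regret, mobile crowdsensing, multi-armed bandit, $w$-event privacy

## 1 Introduction

In Mobile CrowdSensing (MCS), a platform pays mobile workers to collect data, usually without knowing their Qualities of Completing tasks (QoCs). Zhao et al. [1] model this problem as a multi-armed bandit with costs, a budget and a differential privacy constraint. They give an $\epsilon$-First algorithm (DPF) and a UCB algorithm (DPU), and report that the former is better for small budgets and the latter for large ones.

Their stated aim is to hide the sequence of a worker's QoCs, while their privacy definition changes a single slot. The difference matters because the same people work slot after slot, so one trip or one illness affects many consecutive QoCs. The standard remedy for data streams is $w$-event privacy [2], which protects any $w$ consecutive slots and has been applied to crowdsourced data [3].

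A bandit policy can obtain this protection by replacing $\delta$ with $\delta/w$. With an optimal one-slot algorithm [4], the regret is then
$$\tilde O\big(\min\{B,\ \sqrt{NB}+Nw/\delta\}\big).\tag{1}$$
The design in [1] implicitly does this with $w=N$: it gives each worker's counter the privacy level $\delta/N$, although only one counter receives data in a slot. We determine how far (1) can be improved.

**A Toy Example.** Suppose that half of the workers are useless, one is excellent, and the rest are slightly worse than the excellent one. A UCB policy soon drops the useless workers, which publishes about $N$ bits. However, a protected window can release only about $\delta$ bits. For the first $Nw/\delta$ slots, the platform must therefore try most useless workers as often as the useful ones. On the other hand, naming one good worker publishes only $\log N$ bits. The platform can give most slots to this worker and spread its trials thinly over time.

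Under the assumptions in the abstract, our contributions are as follows.

1) We prove a lower bound for all window-private policies. It contains the term $N^{1/3}B^{2/3}$ for $N\le B\le Nw/\delta$, even when $\delta=1$.
2) We design the Differentially Private Windowed (DPW) algorithm, which matches the lower bound up to logarithmic factors for all $N$, $w$ and $B$. Up to these factors, the term $Nw/\delta$ in (1) becomes $N(w/\delta)^{2/3}+N\sqrt w/\delta+w/\delta$. DPW is not a polynomial-time algorithm.
3) We also determine the minimax regret when the window covers one worker only. Up to logarithmic factors, every $w\le N$ then costs the same as $w=1$.
4) For $w\le N$ and $B\le Nw/\delta$, we show that an $\epsilon$-First policy is minimax optimal up to a logarithmic factor. We also give a policy whose regret on a fixed instance is logarithmic in $B$, with a leading coefficient independent of $w$.

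Section 2 gives the model and the main theorem. Section 3 proves the lower bounds, Section 4 presents DPW, and Section 5 treats its variants. Sections 6–8 cover related works, limitations and conclusions.

## 2 Models and Problem

### 2.1 System Overview

**Definition 2.1 (Recruitment Mode).** There are $N\ge2$ workers with public costs $c_i\in[1,\chi]$, and a known budget $B\ge\chi$. The QoCs $X_{i,t}\in[0,1]$ are mutually independent. Those of worker $i$ share an unknown distribution with mean $q_i$. In each slot $t$ until it stops, a policy recruits one worker $a_t$, pays $c_{a_t}$ and observes $X_{a_t,t}$. The total payment may not exceed $B$.

**Definition 2.2 (Regret).** Let $\rho=\max_iq_i/c_i$, and let $\sigma_i=\rho-q_i/c_i$ be the *gap* of worker $i$. The regret is
$$B\rho-\mathbb E\sum_tX_{a_t,t}=\mathbb E\sum_tc_{a_t}\sigma_{a_t}+\rho\,\mathbb E[\text{unspent budget}].\tag{2}$$

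The benchmark $B\rho$ exceeds the value of the optimal knapsack solution by at most 1.

### 2.2 Window-Private Bandit Model

For a fixed table $x=(x_{i,t})$ of QoCs, let $\Psi(a\mid x)$ be the probability that the policy $\Psi$ produces the recruitment sequence $a$.

**Definition 2.3 (Window Privacy, after [2]).** Let $w\ge1$ be an integer and $0<\delta\le1$. Two tables are *neighbors* if they agree outside some $w$ consecutive slots. A policy is *window-private* if $\Psi(a\mid x)\le e^\delta\,\Psi(a\mid x')$ for all $a$ and all neighbors $x,x'$. It is *single-worker window-private* if this holds for all neighbors that differ only in one worker's entries.

The first notion implies the second. Under either one, a chain of $k$ neighbors changes probabilities by a factor of at most $e^{k\delta}$, and every prefix of $a$ is private. Moreover, $\Psi(a\mid x)$ depends only on the entries $x_{a_t,t}$ that $a$ reads. If $x$ and $x'$ differ in $D$ of these entries, then
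$$\Psi(a\mid x')\ge e^{-\delta D}\,\Psi(a\mid x).\tag{3}$$

**Remark:** The definition in [1] is written for one recruitment at a time. We protect the whole sequence, since this is what the attacker described in [1] observes. Our lower bounds concern this notion.

### 2.3 Problem Formalization and Main Result

The *minimax regret* is the infimum, over private policies, of the worst-case regret over QoC distributions. Define
$$H=\min\{B,Nw/\delta\},\qquad F=N^{1/3}H^{2/3}+\sqrt{NH/\delta},$$
$$\Phi=\min\{B,\ \sqrt{NB}+F+w/\delta\},\qquad \Phi_1=\min\{B,\ \sqrt{NB}+(N+w)/\delta\}.$$
All constants in $O(\cdot)$ and $\Omega(\cdot)$ below are universal.

**Theorem 2.4.** *Let $N\ge2$, $w\ge1$, $0<\delta\le1$ and $B\ge\chi$, and fix any costs in $[1,\chi]$.*

*(a) Under window privacy, the minimax regret is $\Omega(\Phi/\chi^2)$ and $O(\chi\Phi\ln^6(2B))$.*

*(b) Under single-worker window privacy, it is $\Omega(\Phi_1/\chi^2)$ and $O(\chi\Phi_1\ln^2(2B))$.*

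We first remove the costs.

**Lemma 2.5.** *For either notion, let $V(T)$ be the minimax regret with unit costs and $T$ slots. Then the minimax regret in Theorem 2.4 lies between $V(\lfloor B/\chi\rfloor)/\chi$ and $\chi V(\lfloor B\rfloor)+\chi$.*

*Proof:* For the upper bound, run a unit-cost policy on the values $X_{i,t}/c_i$, stop when the residual budget is below $\chi$, and apply (2).

For the lower bound, we may assume that the given policy lasts at least $\lfloor B/\chi\rfloor$ slots. Indeed, padding a shorter sequence with worker 1 is affordable, preserves privacy and loses no reward. Given a unit-cost instance, feed the policy the values $c_iX_{i,t}/\chi$ and copy its first $\lfloor B/\chi\rfloor$ recruitments. This divides all gaps by $\chi$, so (2) gives the claim. ∎

We have $\lfloor B/\chi\rfloor\ge B/(2\chi)$. The rates $\Phi$ and $\Phi_1$ are at least 1 and non-decreasing in $B$, and their ratios to $B$ are non-increasing. It therefore suffices to prove Theorem 2.4 for unit costs, which we do in Theorems 3.4, 4.3, 4.5 and 5.1. **From now on, all costs equal 1 and $B=T$ is an integer.** We write $z_i$ for the number of recruitments of worker $i$.

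## 3 The Lower Bounds

Fix a private policy and let $R$ be its worst-case regret. Each slot contributes a nonnegative term to the regret, so a lower bound for a prefix of the slots also bounds $R$.

### 3.1 Changing One Worker

The two lemmas here use standard arguments [7]–[10]. We prove the versions that we need.

**Lemma 3.1.** *Fix a worker $i$ and the distributions of all other workers. Let worker $i$ be Bernoulli$(\frac12)$ under $\mathbb P$ and Bernoulli$(\frac12+\Delta)$ under $\mathbb P'$. Suppose that $n>0$ and*
$$0<16\Delta\le\min\big\{1,\ \max\{n^{-1/2},(\delta n)^{-1}\}\big\}.$$
*Then, under either notion of privacy, $\mathbb P'\{z_i\le n\}\ge\mathbb P\{z_i\le n\}-\frac18$.*

*Proof:* Suppose first that $16\Delta\le n^{-1/2}$. Generate the QoCs of worker $i$ in the order in which they are observed. The event $\{z_i\le n\}$ is determined by the first $\lfloor n\rfloor$ of them and by independent randomness common to both instances. The KL divergence between the two laws of these QoCs is at most $4n\Delta^2\le1/64$. Pinsker's inequality gives the claim.

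Now suppose that $16\Delta\le(\delta n)^{-1}$. Draw $X$ from $\mathbb P$, and obtain $X'$ by turning each 0 of worker $i$ into 1 independently with probability $2\Delta$. Fix a sequence $a$ with $z_i\le n$, and let $D$ count the changed entries that $a$ reads. Then $\mathbb E[D\mid X]\le2\Delta n$. By (3),
$$\mathbb P'(a)\ge\mathbb E[(1-\delta D)\Psi(a\mid X)]\ge(1-2\delta\Delta n)\,\mathbb P(a)\ge\tfrac78\mathbb P(a).$$
Summing over these sequences completes the proof. ∎

**Lemma 3.2.** *Under either notion of privacy, $R=\Omega(\Phi_1)$.*

*Proof:* Let all workers be Bernoulli$(\frac12)$, and choose $i$ with $\mathbb Ez_i\le T/N$. For $n=3T/(2N)\le3T/4$, Markov's inequality gives $\mathbb P\{z_i\le n\}\ge\frac13$. Take the largest $\Delta$ allowed by Lemma 3.1. Then $\mathbb P'\{z_i\le n\}\ge\frac15$, so
$$R\ge\Delta T/20=\Omega\big(\min\{T,\sqrt{NT}+N/\delta\}\big).$$

Next, consider two deterministic instances. Worker 1 delivers $\frac12$ in both. Worker 2 delivers 0 in the first and 1 in the second. All others deliver 0. Restricted to the first $T'=\min\{T,w\lfloor1/\delta\rfloor\}$ slots, the two tables are joined by a chain of at most $1/\delta$ single-worker neighbors.

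Suppose that worker 2 is recruited in one of these slots with probability $p$ in the first instance. That slot loses at least $p/2$ in the first instance and at least $(1-p)/(2e)$ in the second. Hence $2R\ge T'/(2e)$, and $R=\Omega(\min\{T,w/\delta\})$. ∎

### 3.2 Hiding the Useless Workers

The next lemma formalizes the toy example. It compares three versions of the same worker: useless, ordinary and excellent.

**Lemma 3.3.** *If the policy is window-private and $\delta\lceil T/w\rceil\le N/64$, then $R\ge\Lambda/64$, where*
$$\Lambda=\min\Big\{T,\ \max\big\{N^{1/3}T^{2/3},\sqrt{NT/\delta}\big\}\Big\}.$$

*Proof:* Suppose that $R<\Lambda/64$, and put $n=\Lambda/N\le T/2$. Worker 1 is Bernoulli$(\frac12)$. Each of the other $M=N-1\ge N/2$ workers receives an independent fair bit $Z_i$. It always delivers 0 if $Z_i=0$, and is Bernoulli$(\frac12)$ if $Z_i=1$. Let $A$ be the recruitment sequence, and let $\mathbb P_i^0$ and $\mathbb P_i^1$ be its laws given $Z_i=0$ and $Z_i=1$. Sums over $i$ range over these $M$ workers.

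First, useless workers are rarely recruited. Each such recruitment loses $\frac12$, so $R\ge\frac14\sum_i\mathbb E_i^0z_i$. By Markov's inequality,
$$\frac1M\sum_i\mathbb P_i^0\{z_i>n\}\le\frac{4R}{Mn}\le\frac{8R}{\Lambda}<\frac18.\tag{4}$$

Second, $A$ reveals little about a typical bit. Any two tables are joined by a chain of $k=\lceil T/w\rceil$ neighbors. Hence $\mathbb P\{A=a\mid Z\}\le e^{k\delta}\,\mathbb P\{A=a\}$, and the mutual information satisfies $I(Z;A)\le k\delta\le M/32$ (cf. [11]). As the bits are independent, $\sum_iI(Z_i;A)\le M/32$.

Let $\nu_i$ be the total variation distance between $\mathbb P_i^0$ and $\mathbb P_i^1$. Each of these laws is at distance $\nu_i/2$ from their average, so Pinsker's inequality gives $I(Z_i;A)\ge\nu_i^2/2$. By the Cauchy–Schwarz inequality,
$$\frac1M\sum_i\nu_i\le\frac14.\tag{5}$$

By (4) and (5), some worker $i$ has $\mathbb P_i^1\{z_i\le n\}\ge\frac58$. Fix values of the other bits for which this inequality still holds.

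Finally, raise the mean of worker $i$ by $\Delta=\Lambda/(16T)\le\frac1{16}$. If $\Lambda^3\le NT^2$, then $16\Delta\le n^{-1/2}$. Otherwise $\Lambda^2\le NT/\delta$, and then $16\Delta\le(\delta n)^{-1}$. By Lemma 3.1, $z_i\le T/2$ with probability at least $\frac12$ in the new instance. Every other worker now has gap at least $\Delta$. Thus $R\ge\Delta T/4=\Lambda/64$, a contradiction. ∎

**Theorem 3.4.** *Every window-private policy has $R=\Omega(\Phi)$, and every single-worker window-private policy has $R=\Omega(\Phi_1)$.*

*Proof:* By Lemma 3.2, it remains to prove $R=\Omega(\min\{T,F\})$ under window privacy. If $H<T$, then $H\ge N/\delta$ and so $F\le2H$. It is therefore enough to prove $R=\Omega(\min\{H,F\})$.

If $N<64\delta$, then $H\le64\min\{T,w/\delta\}$, and Lemma 3.2 applies. Otherwise, apply Lemma 3.3 to the first $\min\{T,w\lfloor N/(64\delta)\rfloor\}\ge H/128$ slots. ∎

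## 4 The DPW Bandit Algorithm

DPW keeps one *incumbent*, who receives all slots not used for trials, and a set of *active* workers, who are still being tried. To discard workers, it must estimate all their means when one window can contain $s$ trials. Laplace noise would have to grow linearly in $s$. We first construct an estimator whose privacy error grows only as $\sqrt s$, once enough windows are available.

### 4.1 The Sign-Correcting Private Mechanism

A *record* is a $d\times r$ array of independent $[0,1]$ variables, in which the entries of row $i$ have mean $\mu_i$. Records are independent, and $Y_{j,i}$ denotes the average of row $i$ in record $j$. In this subsection, $\delta'$-privacy refers to replacing one record by an arbitrary array in $[0,1]^{d\times r}$. Let $\ell\ge10$ be an integer.

Suppose that we have a center $u\in\mathbb R^d$, a radius $\eta$, and a guess $v\in\{\pm1\}^d$ of the signs of $\mu-u$. The quantity $h_i=v_i(u_i-\mu_i)$ is positive when the $i$-th guess is wrong.

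A *correction step* at level $\tau\ge0$ reads $b$ fresh records. Put
$$\kappa=d\eta+\sqrt{d\ell/r},\qquad\lambda=\frac{b\delta'}{4\kappa},\qquad\alpha=2\sqrt{\frac{\ell}{br}}+\frac\ell\lambda.$$
For $J\subseteq\{1,\dots,d\}$, let
$$f(J)=\frac1b\sum_{j=1}^b\Big[\sum_{i\in J}v_i(u_i-Y_{j,i})\Big]_\kappa,\qquad g(J)=f(J)-(\tau+\alpha)|J|,$$
where $[\cdot]_\kappa$ clips to $[-\kappa,\kappa]$. The step draws $J$ with probability proportional to $e^{\lambda g(J)}$ and flips $v_i$ for all $i\in J$. This is an instance of the exponential mechanism [12].

**Lemma 4.1.** *A correction step is $\delta'$-private. Suppose that $\|u-\mu\|_\infty\le\eta$ and $d,br\le e^{\ell/2}$, and let $J^*=\{i:h_i>\tau\}$ before the step. With probability at least $1-3de^{-\ell}$, at most $|J^*|/2$ indices have $h_i>\tau+4\alpha$ after the step.*

*Proof:* Replacing a record changes each $\lambda g(J)$ by at most $2\kappa\lambda/b=\delta'/2$, which proves privacy.

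Write $h(J)=\sum_{i\in J}h_i$, using the values before the step. Let $W$ be one of the inner sums in $f(J)$. Its mean is $h(J)$, and $|h(J)|\le d\eta$. Up to a constant, $W$ is a sum of $|J|r$ independent terms of range $1/r$. By Hoeffding's inequality, it is clipped with probability at most $2e^{-2\ell}$. Clipping moves it by at most $|W-h(J)|\le|J|$. Hence
$$|\mathbb Ef(J)-h(J)|\le2|J|e^{-2\ell}\le|J|\sqrt{\ell/(br)}.$$

The value $f(J)$ depends on $b|J|r$ independent entries, each of which can change it by at most $1/(br)$. By McDiarmid's inequality, it deviates from its mean by more than $|J|\sqrt{\ell/(br)}$ with probability at most $2e^{-2\ell|J|}$. These probabilities sum, over nonempty $J$, to $2((1+e^{-2\ell})^d-1)\le de^{-\ell}$. Outside this event,
$$|f(J)-h(J)|\le2|J|\sqrt{\ell/(br)}\quad\text{for all }J.\tag{6}$$

A set $J$ with $g(J)<g(J^*)-\ell(|J|+|J^*|)/\lambda$ is drawn with probability at most $e^{-\ell(|J|+|J^*|)}$. For such a set, $J$ and $J^*$ are not both empty, so these probabilities sum to at most $2de^{-\ell}$. If no such set is drawn and (6) holds, the drawn set satisfies
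$$h(J)-(\tau+\alpha)|J|\ge h(J^*)-(\tau+\alpha)|J^*|-\alpha(|J|+|J^*|).$$
Since $h_i-\tau$ is positive exactly on $J^*$, this rearranges to
$$\sum_{i\in J\triangle J^*}|h_i-\tau|\le2\alpha|J^*|.\tag{7}$$

Consider an index whose value exceeds $\tau+4\alpha$ after the step. Either $i\notin J$ and $h_i>\tau+4\alpha$, or $i\in J$ and $h_i<-\tau-4\alpha$. In both cases, $i\in J\triangle J^*$ and $|h_i-\tau|>4\alpha$. By (7), there are at most $|J^*|/2$ such indices. ∎

**Lemma 4.2.** *Suppose that there are $k\ge128\ell^4d/\delta'$ records. Let $n=kr$, and assume $d,n\le e^{\ell/2}$. There is a $\delta'$-private estimator $\hat\mu$ such that, with probability at least $1-3\ell^2de^{-\ell}$,*
$$\|\hat\mu-\mu\|_\infty\le160\,\ell^5\Big(\frac1{\sqrt n}+\frac{\sqrt{dr}}{n\delta'}\Big).$$

*Proof:* Form $\ell^2$ disjoint batches of $b=\lfloor k/\ell^2\rfloor\ge k/(2\ell^2)\ge64\ell^2d/\delta'$ records. Put
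$$\beta=\frac{8\ell^{3/2}}{\sqrt{br}}+\frac{16\ell^{5/2}\sqrt{dr}}{br\delta'}.$$
Start from $u=0$ and $\eta=1$, and perform $\ell$ rounds. A round sets $v=(1,\dots,1)$ and runs $\ell$ correction steps on fresh batches, at the levels $0,4\alpha,\dots,4(\ell-1)\alpha$. It then replaces $u$ by $u+\eta v/2$ and $\eta$ by $3\eta/4+\beta$. The output is the final $u$. Each record enters at most one step, so the estimator is $\delta'$-private.

Suppose that $\|u-\mu\|_\infty\le\eta$ at the start of a round and that all its steps succeed. By Lemma 4.1, at most $d2^{-\ell}<1$ indices end with $h_i>4\alpha\ell$. Thus $v_i(\mu_i-u_i)\in[-4\alpha\ell,\eta]$ for every $i$, and the new center has error at most
$$\frac\eta2+4\alpha\ell=\frac\eta2+\frac{16\ell^2d}{b\delta'}\,\eta+\beta\le\frac{3\eta}4+\beta.$$
The invariant is therefore preserved, and a union bound over the $\ell^2$ steps gives the stated probability.

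The final radius is at most $(3/4)^\ell+4\beta\le5\beta$, because $(3/4)^\ell\le e^{-\ell/4}\le n^{-1/2}\le\beta$. Substituting $br\ge n/(2\ell^2)$ completes the proof. ∎

### 4.2 The Thinned Exploration Policy

If $T<\max\{N,w\}/\delta$, then $\Phi=\Phi_1=T$, and recruiting a fixed worker suffices. Assume otherwise. Round $N$ and $w$ up to powers of two, adding dummy workers who are never active. This can only strengthen privacy, and it changes the rates by a constant factor. After rounding, $N/\delta\le2T$ and $w\le2T$. In particular,
$$N/\delta\le2H,\qquad\text{and hence}\qquad N/\delta\le2F.\tag{8}$$
Set $\delta'=\delta/4$, $\ell=\lceil10\ln(2T)\rceil$ and $L_0=512\ell^4N/\delta$.

Time is cut into *blocks* of $w$ slots. An *epoch* $(L,s)$ consists of $L$ blocks with at most $s\le w$ trials each, where $s$ is a power of two. Put $d=\min\{s,N\}$ and $r=s/d$. The workers are split into $N/d$ groups of size $d$, and $L$ is a multiple of $N/d$.

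The blocks are assigned to the groups in rotation. In a block, every active worker of the assigned group is tried $r$ times. The remaining slots go to the incumbent, and their QoCs are ignored. Each group thus supplies $Ld/N$ records. Each active worker $i$ has $n=Ls/N$ trials, whose total QoC we denote by $S_i$.

The initial value $s_0$ of $s$ is the smallest power of two that is at least $\min\{w,wF/H\}$. Since $wF/H\ge w\sqrt{N/(H\delta)}\ge1$, we have
$$s_0/w\le2F/H,\qquad w/s_0\le\max\{1,H/F\}.\tag{9}$$

### 4.3 The Detailed DPW Algorithm

**Algorithm 1: The DPW Algorithm**

1. Let $U$ be the set of real workers. Make worker 1 the incumbent. Set $s=s_0$ and $L=N/\min\{s_0,N\}$.
2. Run the epoch $(L,s)$ with active set $U$. Terminate as soon as $T$ slots have been used.
3. *(Selection)* Draw the new incumbent $i\in U$ with probability proportional to $\exp(\delta'S_i/(2r))$.
4. *(Screening)* If $L\ge L_0$, apply Lemma 4.2 to the active workers of each group to obtain estimates $\hat q_i$. Set $\theta=160\ell^5\big(n^{-1/2}+\sqrt s/(n\delta')\big)$. Remove from $U$ every $i$ with $\hat q_i<\max_{j\in U}\hat q_j-2\theta$.
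5. If $L\ge L_0$ and $s<w$, double $s$. Otherwise, double $L$. Return to Step 2.

DPW first improves the incumbent without discarding anyone. Once screening becomes possible, it alternates between screening and doubling the trial rate. At the full trial rate, it becomes a successive elimination algorithm.

### 4.4 Performance Analysis

**Theorem 4.3.** *DPW is window-private.*

*Proof:* The sequence of pairs $(L,s)$ is deterministic, and the recruitments are a function of the outputs of Steps 3 and 4. Change one block arbitrarily. Given the earlier outputs, only the two steps that close its epoch read this block.

Each $S_i$ changes by at most $r$, so Step 3 is $\delta'$-private. One record of one group changes, so Step 4 is $\delta'$-private. A block therefore costs at most $\delta/2$, and a window meets at most two blocks. ∎

To bound the regret, define
$$G(L,s)=\sqrt{N\cdot Lw\cdot\frac ws}+\frac N\delta\cdot\frac ws+\frac w\delta.$$
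The *loss* of an epoch is the sum of the gaps of its recruitments. The product $Ls$ doubles in each epoch and is at most $T$ in a completed one, so there are at most $\ell$ epochs.

**Lemma 4.4.** *With probability $1-O(1/T)$, the following holds for every completed epoch $(L,s)$. The next epoch has loss at most $O(\ell G(L,s))+8Ls\theta$ if screening was performed, and at most $O(\ell G(L,s))+2Ls$ otherwise.*

*Proof:* Fix a best worker $i_*$. Condition on the history before an epoch in which $i_*$ is active. The trial schedule is then fixed, so the trials are independent.

By Hoeffding's inequality, $|S_i/n-q_i|\le\sqrt{\ell/n}$ for all $i\in U$, except with probability $2Ne^{-2\ell}$. Step 3 returns a worker with $S_i\ge S_{i_*}-2r\ell/\delta'$, except with probability $Ne^{-\ell}$. The new incumbent then has gap at most
$$2\sqrt{\ell/n}+2r\ell/(n\delta').$$
Since $n=Ls/N$ and $Lwr/n=wN/d\le w+wN/s$, this gap multiplied by $Lw$ is $O(\ell G(L,s))$.

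If $L\ge L_0$, each group has at least $128\ell^4d/\delta'$ records. Also $d,n\le2T\le e^{\ell/2}$. By Lemma 4.2, all estimates are within $\theta$ of the means, except with probability $3\ell^2Ne^{-\ell}$. In that case $i_*$ stays active, and every remaining worker has gap at most $4\theta$.

The next epoch has at most $2Lw$ slots and at most $2Ls$ trials, which gives both bounds. Over all epochs, the failure probability is $O(\ell^3Ne^{-\ell})=O(1/T)$. ∎

**Theorem 4.5.** *The regret of DPW is $O(\ell^6\Phi)$.*

*Proof:* The regret is at most $T$, and the failure event of Lemma 4.4 contributes $O(1)$. It suffices to bound the loss of each epoch by $O(\ell^5(\sqrt{NT}+F+w/\delta))$. We use the inequalities $F^3\ge NH^2$ and $F^2\ge NH/\delta$.

By (8) and (9), every $s\ge s_0$ satisfies $(N/\delta)(w/s)\le2F$. The first epoch thus has at most $w+Nw/s_0\le w+2F$ slots. For the later epochs, we bound the terms of Lemma 4.4 for a completed epoch $(L,s)$.

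*The term $G$.* If $s=w$, then $G(L,s)\le\sqrt{NT}+2F+w/\delta$. If $s<w$, then Step 5 ensures $L<2L_0$, so $Lw\le\min\{T,2L_0w\}\le1024\ell^4H$. Moreover, $w/s\le H/F$ by (9). The first term of $G$ is then at most $32\ell^2\sqrt{NH^2/F}\le32\ell^2F$.

*Trials without screening.* Here $s=s_0$ and $Lw\le512\ell^4H$. By (9), $Ls\le1024\ell^4F$.

*Trials after screening.* Since $Ls=Nn\le T$,
$$Ls\theta=160\ell^5\big(\sqrt{NLs}+N\sqrt s/\delta'\big)=O\big(\ell^5(\sqrt{NT}+N\sqrt w/\delta)\big).$$
Screening occurs only if $T\ge L_0w$. In that case $H=Nw/\delta$, and $N\sqrt w/\delta=\sqrt{NH/\delta}\le F$. ∎

## 5 Polynomial-Time Variants and Comparison

### 5.1 Laplace Screening

Let DPW-L$(s)$ be Algorithm 1 with the following changes. The value $s$ is fixed, and $L$ starts at $N/\min\{s,N\}$ and doubles after each epoch. Screening follows every epoch and uses
$$\hat q_i=\frac{S_i+\mathrm{Lap}(r/\delta')}{n},\qquad\theta=\sqrt{\frac\ell n}+\frac{r\ell}{n\delta'},$$
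with independent Laplace noises. Each estimate is within $\theta$ of its mean except with probability $2e^{-\ell}$, so Lemma 4.4 still holds.

**Theorem 5.1.** *DPW-L$(w)$ is single-worker window-private and has regret $O(\ell^2\Phi_1)$.*

*Proof:* Changing one worker's entries in one block changes only one sum $S_i$, by at most $r$. Screening is therefore $\delta'$-private for such a change, and the proof of Theorem 4.3 applies.

We have $Nr=\max\{N,w\}$, which is also the length of the first epoch. In each completed epoch, both $\ell G(L,w)$ and $Lw\theta$ are $O(\ell(\sqrt{NT}+(N+w)/\delta))$. Summing Lemma 4.4 over the epochs gives the bound. ∎

The bound stated for DPU in [1] is $O(\log^2B)$ on a fixed instance. For $w=1$, logarithmic regret is known [4]. It remains attainable for every window, with an additive cost independent of the budget.

**Theorem 5.2.** *DPW-L$(1)$ is window-private and has regret*
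$$O\Big((\ln(2T)+Nw)\sum_{i:\sigma_i>0}\big(1/\sigma_i+1/\delta\big)\Big).$$

*Proof:* A block contains at most one trial, so screening is $\delta'$-private for any change of a block. Privacy follows as in Theorem 4.3.

The epochs have $n=1,2,4,\dots$ and last $Nwn$ slots. The first epoch and the failure event together contribute $O(Nw\max_i\sigma_i)$. Outside the failure event, worker $i$ is removed once $4\theta<\sigma_i$. Its trials therefore lose $O(\ell/\sigma_i+\ell/\delta)$.

While $i_*$ and $i$ are active, Hoeffding's inequality gives $S_{i_*}-S_i\ge n\sigma_i/2$, except with probability $e^{-n\sigma_i^2/4}$. Thus $i$ becomes the incumbent with probability at most $e^{-n\sigma_i^2/4}+e^{-\delta'n\sigma_i/4}$, and then loses at most $2Nwn\sigma_i$ in the next epoch. Since $\sum_{j\ge0}2^je^{-2^jy}=O(1/y)$ for $y>0$, its total expected loss as incumbent is $O(Nw(1/\sigma_i+1/\delta))$. ∎

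### 5.2 Optimality of $\epsilon$-First for Small Budgets

**Theorem 5.3.** *If $w\le N$ and $T\le Nw/\delta$, a window-private $\epsilon$-First policy has regret $O(\ell\Phi)$.*

*Proof:* No rounding of $N$ or $w$ is needed. We may assume $T\ge N/\delta$, so that $H=T$ and $F\ge N$. Try the workers in cyclic order, $n=\lceil F/N\rceil$ times each. If slots remain, commit to a worker drawn with probability proportional to $e^{\delta S_i/2}$.

A window contains at most one trial of each worker, so the policy is window-private. As in Lemma 4.4, its regret is at most
$$Nn+O\big(\ell T(n^{-1/2}+(n\delta)^{-1})\big)+O(1)=O(\ell F),$$
where we used $F^3\ge NT^2$ and $F^2\ge NT/\delta$. ∎

### 5.3 Comparison of the Rates

Lemma 3.2, applied with window length 1 and privacy level $\delta/w$, shows that no policy obtained by dividing $\delta$ by $w$ can improve on (1) beyond logarithmic factors. Table 1 compares that approach with the optimum.

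**TABLE 1:** Regret for $\delta=1$ and $w\le N$, up to logarithmic factors

| Budget | Dividing $\delta$ by $w$ | Optimal, window privacy | Optimal, single worker |
|---|---|---|---|
| $N\le B\le Nw$ | $B$ | $N^{1/3}B^{2/3}$ | $\sqrt{NB}$ |
| $Nw\le B\le Nw^{4/3}$ | $Nw$ | $Nw^{2/3}$ | $\sqrt{NB}$ |
| $Nw^{4/3}\le B\le Nw^2$ | $Nw$ | $\sqrt{NB}$ | $\sqrt{NB}$ |
| $B\ge Nw^2$ | $\sqrt{NB}$ | $\sqrt{NB}$ | $\sqrt{NB}$ |

For example, consider any policy that reads only $\delta/N$-private counters [5], as in the design of [1]. It is $\delta/N$-private per slot, and hence window-private with $w=N$. At $\delta=1$ and $B=N^2$, its worst-case regret is $\Omega(B)$. The optimal regret for this window is $\tilde\Theta(B^{5/6})$.

## 6 Related Works

Private stochastic bandits with one-slot neighbors were studied in [13], [14]. Their optimal logarithmic regret is known in order [4], [8], [9], and for Bernoulli rewards up to a factor arbitrarily close to 1 [15]. The case $w=1$ of Theorem 2.4 is known for unit costs [4], [6], [9]. Chen et al. [16] and Chandak et al. [17] protect a round in which several distinct arms are played. For windows, we know of no earlier minimax bound better than (1).

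The closest work in technique is that of Luu [6]. It treats joint privacy with one-slot neighbors, a relaxation in which the protected slot's arm is hidden, and it also finds a term $N^{1/3}T^{2/3}$. Two ideas used here appear there. One is to explore at a reduced rate while playing a separately selected candidate. The other is a lower bound that sets a random pattern of bad arms against one slightly better arm. In [6], the $T^{2/3}$ phase ends by $T=N/\delta$ and is followed by a $T^{1/3}$ phase. Here all arms are visible, the phase lasts until $Nw/\delta$, and the privacy terms then stop growing. The last property relies on Lemma 4.2.

Square-root savings from grouping independent samples are familiar in user-level privacy [18]. Purely private estimation of product distributions is studied in [19], and $\ell_\infty$ estimation of Gaussian means in [20, Appendix E]. Our estimator borrows the shrinking clipping radius of [21] and the use of the exponential mechanism to find a direction of improvement [22]. The ingredient that we add is the repeated halving of the set of wrong signs, which controls every coordinate.

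## 7 Discussion

Our results have several limits. The bounds differ by logarithmic factors, which we have not optimized. A correction step enumerates $2^d$ sets, and we do not know whether the rate $\Phi$ can be attained in polynomial time for all parameters. We treat only pure privacy, on which the information bound in Lemma 3.3 depends. The privacy guarantees hold for arbitrary QoC tables, but the regret upper bounds need independent QoCs.

The lower bounds also use the rule, taken from [1], that someone is recruited in every slot. A platform that could wait for free would put one recruitment in each window and pay only the one-slot price. A very cheap worker could serve a similar purpose, so the case of unbounded cost ratios needs a separate analysis.

## 8 Conclusion

For independent QoCs and costs within a constant ratio, we have determined up to logarithmic factors the regret of protecting $w$ consecutive slots under pure differential privacy. The optimum can be polynomially smaller than the regret obtained by dividing the privacy level by $w$. It nevertheless includes the cost of $\epsilon$-First exploration up to the budget $Nw/\delta$. That cost disappears when the window covers a single worker.
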